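# Polynomial Time Revision of Deterministic Copyless Translations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how to correct a large recursive program for a translation when the teacher can be asked only about its start predicate. The programs are elementary formal systems over strings or trees that are deterministic and do not copy their arguments. Arities and the number of variable occurrences in a head are bounded by a constant $k$. Such programs may branch, reorder constituents, change lengths and define non-regular languages.

Suppose that the given program has $n$ predicates and becomes a correct program of the same kind after $e$ clauses are added or deleted. We present a polynomial time algorithm that identifies the translation with $(e+m+\log n)^{O(k)}$ membership and equivalence queries, where $m$ is the size of the longest counterexample. Its conjectures and its output are programs with a weighted voting rule, and we prove that copyless conjectures of polynomial size cannot achieve this bound. We also prove that the result fails for simple deterministic grammars if pseudorandom functions exist in $\mathrm{NC}^1$.

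## 1 Introduction

We consider a learner that holds a large and almost correct program for a translation, and has to identify the translation by membership and equivalence queries [1]. The program is an elementary formal system (EFS, for short), and the teacher knows only the relation defined by its start predicate. Thus the learner cannot ask about auxiliary predicates, which is how Shapiro's debugging methods [14] locate a wrong clause. It must also invent any predicates that are missing.

Sugimoto and Ishizaka [16] showed that unobserved predicates can be invented in polynomial time for deterministic right linear translations. With applications in mind, they asked about translations that change lengths and translations over larger classes of languages. Several such classes can be learned when conjectures may lie outside the class. Examples are simple deterministic grammars [9], deterministic two-tape automata [17] and certain multiple context-free grammars [18]. These algorithms invent every predicate anew, so the number of queries grows with the whole program. A practical translator, however, is far larger than a sentence or a correction. We ask whether the cost of unobserved predicates can be made to depend essentially on the correction.

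For propositional formulas this question is studied as *theory revision with queries* [6, 15]. The survey [7] lists predicate logic and finite automata among the settings with open problems. Adaptive automata learning [5, 8, 11] also starts from an approximate model, but the query bound proved in [11] is polynomial, rather than polylogarithmic, in the number of states.

We answer the question for *deterministic copyless* EFS's with a fixed bound $k$ on arities and on variable occurrences in a head. The class contains the systems of [16], deterministic multitape automata, and translations such as reversal. Over trees it contains ordinary logic programs with several arguments and several recursive calls, including deterministic syntax directed translations with reordering. If the given program has $n$ predicates and differs from the target in $e$ clauses, our algorithm runs in polynomial time and asks $(e+m+\log n)^{O(k)}$ queries. Here $m$ is the size of the longest counterexample, so the bound is of interest when examples are short compared with the program. Conjectures and output are *voting programs*, which can be evaluated in polynomial time.

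As in [16], we interpret an invented predicate by a context. As in [9, 17], we take the contexts from positive counterexamples and discard rules that are contradicted. We also use the weight doubling of Littlestone [12]. The new difficulty is to assign blame. In a finite automaton every prefix leads to a state. In our programs most contexts correspond to no predicate, and the learner cannot tell which do. We cut computations of the given program into fragments so that a contradiction under a meaningful context points to a small set containing a new fault. We then cut further only at places that are blamed frequently. One table of membership queries serves all $n$ predicates.

Two lower bounds complement the algorithm. With copyless conjectures of polynomial size, even one missing clause can cost $n^{1/2-o(1)}$ queries. Moreover, determinism cannot be weakened from a unique clause *instance* to a unique clause. If pseudorandom functions exist in $\mathrm{NC}^1$, then simple deterministic grammars, although learnable in polynomial time, cannot be revised in polynomial time with few queries.

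## 2 Preliminaries

### 2.1 Deterministic copyless TEFS

We fix a finite alphabet $\Sigma$, an integer $k\ge2$, and a nonempty set $W\subseteq\Sigma^*$ over which variables range. We assume that $W$ is decidable in polynomial time and satisfies

$$uwv,\ w,\ w'\in W\ \Longrightarrow\ uw'v\in W. \tag{1}$$

The main examples are $W=\Sigma^*$ and the set of trees over a ranked alphabet, written in prefix notation.

A *term* is a string of constant symbols and variables that yields an element of $W$ whenever elements of $W$ are substituted for its variables. A *tuple* is an element $s$ of $W^j$ with $1\le j\le k$. Its *size* $|s|$ is the total length of its components. Predicate symbols have arities between $1$ and $k$, and a *ground atom* has the form $q(s)$ for a tuple $s$. Throughout, expressions are formed only when the arities fit.

A clause

$$p(\pi_1,\ldots,\pi_j)\leftarrow q_1(\bar x_1),\ldots,q_h(\bar x_h)\qquad(h\ge0)$$

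with terms $\pi_1,\ldots,\pi_j$ is *copyless* if the following conditions hold.

1. The arguments in the body are pairwise distinct variables, and each occurs exactly once in the head.
2. The head has at most $k$ occurrences of variables.
3. If $h\ge1$, the head contains a constant symbol.

A *copyless translation EFS* (copyless TEFS) is a finite set $\Gamma$ of such clauses, with a binary start symbol $q_0$. Its written length is $\|\Gamma\|$. It is *deterministic*, or a *DC-TEFS*, if for each ground atom at most one pair of a clause and a substitution for its variables produces that atom as the head.

The systems of [16] are DC-TEFS's with $k=2$. So is

$$\{\,q_0(axb,\,yccc)\leftarrow q_0(x,y),\quad q_0(\varepsilon,\varepsilon)\leftarrow\,\},$$

which translates $a^ib^i$ to $c^{3i}$. Over trees, determinism just says that no two heads have a common ground instance. Typical clauses are

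$$q_0(f(x_1,x_2),\,g(y_2,y_1))\leftarrow \mathit{np}(x_1,y_1),\ \mathit{vp}(x_2,y_2)$$

and the usual two clauses for *append*.

### 2.2 Models and translations

A *derivation tree* on $\Gamma$ is a finite tree of ground atoms in which every node is either an *open* leaf or is *expanded* by a ground instance of a clause. An expanded node is the head of the instance, and its children are the body atoms. A *proof tree* is a derivation tree without open leaves. Let $M(\Gamma)$ be the set of roots of proof trees. The translation defined by $\Gamma$ is

$$T(\Gamma)=\{z\mid q_0(z)\in M(\Gamma)\}.$$

For a DC-TEFS, the *run* of a ground atom is its derivation tree in which every node that can be expanded is expanded.

A *context* $c$ is a sequence of at most $k$ terms in which the variables $x_1,\ldots,x_j$ $(1\le j\le k)$ occur once each and no other variable occurs. We write $c[s]$ for the result of substituting $s$, and $cd$ for the context with $(cd)[s]=c[d[s]]$. An equation $z=c[s]$ is a *decomposition* of $z$. In that case $s$ is a *part* of $z$ and $c$ is a *context of* $z$. A part of a part of $z$ is again a part of $z$.

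In a ground instance of a copyless clause, each body atom has a context, obtained from the head by instantiating all variables except those of that atom. Composing these contexts along a path gives the *context of a node* in a derivation tree.

**Lemma 1** *Let $D(b)=(1+k(b+k)^2)^k$ and $L(b)=1+kb$, and let $|s|\le b$.*

1. *The tuple $s$ has at most $D(b)$ decompositions. If predicate symbols are ignored, it is the head of $O(D(b))$ ground instances of copyless clauses. Both sets can be listed in polynomial time.*
2. *A derivation tree of $q(s)$ on a copyless TEFS has at most $L(b)$ nodes.*

**Proof:** List the at most $k$ variable occurrences from left to right. Each is given by one of $k$ names and by two endpoints among at most $b+k$ positions. By (1), replacing factors that lie in $W$ by variables always gives terms. The number of possible bodies for a head depends only on $k$. This proves the first statement.

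A node has at most $k$ children, and if it has any, their total size is smaller than its own. The second statement follows by induction. □

**Lemma 2** *Let $\Gamma$ be a copyless TEFS, and let $q(s')$ be a node with context $d$ in a derivation tree of $p(s)$.*

1. *If this node is replaced by an open leaf $q(s'')$, the same clauses give a derivation tree of $p(d[s''])$. Of the remaining nodes, only its ancestors change.*
2. *If $\Gamma$ is deterministic and $p(s)\in M(\Gamma)$, then for every $s''$,*
$$p(d[s''])\in M(\Gamma)\iff q(s'')\in M(\Gamma).$$

**Proof:** The arguments of the node are values of variables that occur once in the head of its parent's clause and in no other body atom. Changing these values changes the parent as prescribed by the context and leaves the siblings unchanged. Repeating this up to the root proves the first statement.

If $\Gamma$ is deterministic, an expanded node is in $M(\Gamma)$ exactly when all its children are. Hence the root of a derivation tree is in $M(\Gamma)$ exactly when all open leaves are. Applying this before and after the replacement proves the second statement. □

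### 2.3 Types of queries

The learner is given a DC-TEFS $\Gamma_0$. The target is $T=T(\Gamma_*)$ for an unknown DC-TEFS $\Gamma_*$, which may use new predicate symbols. Let $\Pi$ consist of $q_0$ and the predicate symbols of $\Gamma_0$, and put

$$n=|\Pi|,\qquad e=|\Gamma_0-\Gamma_*|+|\Gamma_*-\Gamma_0|.$$

The learner does not know $e$.

A *membership query* asks whether a pair $z$ is in $T$. An *equivalence query* presents a conjecture $H$ for which membership in the conjectured translation $T(H)$ is decidable in polynomial time. The teacher either accepts $H$ or returns an arbitrary *positive* counterexample from $T-T(H)$ or *negative* counterexample from $T(H)-T$. We write $m$ for the largest size of a counterexample received so far. Bounds on time and queries must hold at every point of the computation.

## 3 A revision algorithm

We call a clause *kept* if it is in $\Gamma_0\cap\Gamma_*$, *deleted* if it is in $\Gamma_0-\Gamma_*$, and *added* if it is in $\Gamma_*-\Gamma_0$. A *fault* is a deleted clause or the head predicate of an added clause. There are at most $e$ faults.

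### 3.1 An extended model

A context $c$ *characterizes* a predicate $q$ if, for all $s$,

$$c[s]\in T\iff q(s)\in M(\Gamma_*).$$

The identity context $\iota=(x_1,x_2)$ characterizes $q_0$. Lemma 2 gives the following proposition.

**Proposition 3** *Suppose that $c$ characterizes $p$ and $p(s)\in M(\Gamma_*)$. If a node $q(s')$ has context $d$ in a derivation tree of $p(s)$ on $\Gamma_*$, then $cd$ characterizes $q$.*

The algorithm stores the set $P$ of positive counterexamples and the set $S$ of parts of all counterexamples. From $P$ it obtains

- the set $S^+$ of parts of members of $P$,
- the set $U$ consisting of $\iota$ and the contexts of members of $P$, and
- the set $V=U\cup\{cd\mid c\in U,\ d\text{ is a context of a member of }S^+\}$.

The *table* records whether $c[s]\in T$, for $c\in V$ and $s\in S$. All membership queries are used to fill this table.

For each $r\in\Pi$, the algorithm also stores a weight $\omega(r)$ and a set $C_r$ of predicate symbols and clauses of $\Gamma_0$, with $r\in C_r$. The next notions are relative to $C_r$.

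The *clause of* a ground atom $\alpha$ is the clause of $\Gamma_0$ that can expand it, if there is one. The *mark* of $\alpha$ is its clause if that belongs to $C_r$, and otherwise its predicate symbol if that belongs to $C_r$. In the remaining case $\alpha$ is *unmarked*. A mark determines the predicate of the atoms that carry it, which we call the predicate of the mark.

The *fragment* of a marked atom $\alpha$ is the derivation tree on $\Gamma_0$ obtained by expanding $\alpha$ and then expanding unmarked nodes until all open leaves are marked. It is undefined if a node to be expanded has no clause.

Let $c\in U$ and $t,t'\in C_r$. A *witness* for $(c,t,t')$ is an atom $q(s)$ with mark $t$, $s\in S^+$ and $c[s]\in T$, together with an open leaf of its fragment that has mark $t'$. If this leaf has context $d$, the witness *yields* the context $cd\in V$. Let $\Lambda_r(c,t,t')$ be the set of contexts yielded by such witnesses.

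A conjecture uses atoms $A_c(s)$ and $B_{r,c}(q(s))$, where $c\in V$ and $r,q\in\Pi$. In both cases we call $s$ the tuple of the atom. The *extended model* declares both atoms *true* if $c[s]\in T$, and *false* otherwise. The $A$-atoms play the role of invented predicates. The $B_r$-atoms follow $\Gamma_0$ after it has been entered at $r$.

A *rule* is a set of ground implications. There are three kinds of candidate rules.

1. **Clause rules.** Take a decomposition $z=c[s]$ with $z\in P$, and a ground instance of any copyless clause with head tuple $s$. Let $d_1,\ldots,d_h$ be the contexts of its body atoms. Replace the head predicate of the clause by $A_c$ and its body predicates by $A_{cd_1},\ldots,A_{cd_h}$. All ground instances of the resulting clause form one rule.

2. **Inclusion rules.** For $c\in V$ and $c'\in U$, one rule consists of all implications $A_c(s)\leftarrow A_{c'}(s)$ and $B_{r,c}(\alpha)\leftarrow B_{r,c'}(\alpha)$.

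3. **Fragment rules.** For $r\in\Pi$, $c\in U$ and $t\in C_r$, the rule $(r,c,t)$ consists of all implications
$$B_{r,c}(\alpha)\leftarrow B_{r,c_1}(\alpha_1),\ldots,B_{r,c_l}(\alpha_l).$$
Here $\alpha$ is any ground atom with mark $t$ whose fragment is defined, $\alpha_1,\ldots,\alpha_l$ are the open leaves of that fragment, $t_i$ is the mark of $\alpha_i$, and $c_i\in\Lambda_r(c,t,t_i)$.

A rule is *refuted* if one of its implications has a true body and a false head whose tuple is in $S$. Body tuples are parts of the head tuple, so the table determines which rules are refuted.

The *voting program* $H$ consists of all unrefuted candidate rules and the following two rules, for $c\in U$.

4. **Exit rule.** Derive $B_{r,c}(q(s))$ from $A_c(s)$.

5. **Voting rule.** Derive $A_c(s)$ when the predicates $r$ for which $B_{r,c}(r(s))$ has been derived have total weight at least $1$.

All rules are monotone. Let $M(H)$ be the least set closed under them, and let $T(H)=\{z\mid A_\iota(z)\in M(H)\}$. The program $H$ is finitely described by $\Gamma_0$, the weights, the sets $C_r$ and $\Lambda_r$, and the list of its rules.

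### 3.2 A revision algorithm for DC-TEFS's

The algorithm works in *stages*. A stage has a budget $b$ and uses the numbers

$$L=L(b),\qquad E=2D(b)L^3,\qquad K=1+4LbE,\qquad \tau=K^3,\qquad R=4Lb\tau .$$

```
Algorithm 1: A revision algorithm for DC-TEFS's
Given:  A DC-TEFS Γ0 and a minimally adequate teacher for T.
Output: A voting program H such that T(H) = T.
Procedure:
  P := ∅; S := ∅; b := 2; ω(r) := 1/n for every r ∈ Π;
  loop                                          (one stage)
    for every r ∈ Π, set C_r := {r} and all count_r(t) := 0;
    repeat
      make an equivalence query with the current H;
      if the reply is yes then output H and halt;
      let z be the counterexample;
      if z is positive then promote(z) and add z to P;
      add the parts of z to S and fill the table;
      if z is positive then suspect(r, z) for every r ∈ Π;
    until |z| > b or this stage has had R positive counterexamples;
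    b := max(2b, |z|).

promote(z):
  Y := the set of all r such that, for some c ∈ U and some part s of z,
       B_{r,c}(r(s)) ∈ M(H) and A_c(s) ∉ M(H);
  double ω(r) for every r ∈ Y.

suspect(r, z):
  E_r := ∅;
  for each decomposition z = c[s] and each node α of the run of r(s) on Γ0
    add to E_r the predicate of α, and its clause if it has one;
    let d be the context of α in this run;
    if α has a mark t and the rule (r, cd, t) is refuted then
      choose one refuting implication;
      for each of its body atoms choose a witness yielding its context;
      add to E_r the clauses used in the fragment of this implication
        and in the fragments of these witnesses;
  increase count_r(t) by 1 for every t ∈ E_r;
  C_r := {r} ∪ {t | count_r(t) ≥ τ}.
```

A negative counterexample removes rules. A positive counterexample supplies new contexts, and raises the weight of predicates whose votes fell short of the threshold. It also produces, for each $r$, a small set $E_r$ of suspects. Many suspects come from contexts that characterize nothing. For this reason a suspect becomes a mark only after it has been named $\tau$ times.

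### 3.3 Correctness of the algorithm

An atom $\alpha=q(s)$ is *covered* if $A_c(s)\in M(H)$ for some $c\in U$ that characterizes $q$. It is *$r$-covered* if $B_{r,c}(\alpha)\in M(H)$ for such a $c$. An inclusion rule between two contexts that characterize the same predicate is never refuted. Hence either condition, once it holds, holds for every $c\in V$ that characterizes $q$.

A clause of $\Gamma_*$ is *seen* if it is used in the proof tree of $q_0(z)$ for some $z\in P$.

**Lemma 4** *If a node of a proof tree on $\Gamma_*$ is expanded by a seen clause and all its children are covered, then it is covered.*

**Proof:** The earlier use of the clause gives a clause rule. By Proposition 3, the contexts in this rule characterize the corresponding predicates, and they belong to $U$. The rule therefore preserves truth and is never refuted. Its body atoms for the given children are in $M(H)$, so its head is in $M(H)$. □

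The next lemma shows that a refutation under a characterizing context exposes a new fault.

**Lemma 5** *Suppose that $t\in C_r$ is not a deleted clause and that $c\in U$ characterizes the predicate of $t$. Take an implication refuting $(r,c,t)$, and for each body atom a witness yielding its context. Then the fragment of the implication, or that of one of the witnesses, uses a deleted clause outside $C_r$.*

**Proof:** Suppose not. Each of these fragments has a root with mark $t$, and its other expanded nodes are unmarked. Thus the only clause of $C_r$ that it can use is $t$. It follows that none of them uses a deleted clause, so all are derivation trees on $\Gamma_*$.

Write the implication as $B_{r,c}(\alpha)\leftarrow B_{r,c_1}(\alpha_1),\ldots,B_{r,c_l}(\alpha_l)$. The root $q(s)$ of a witness satisfies $c[s]\in T$, and hence lies in $M(\Gamma_*)$. By Proposition 3, each $c_i$ characterizes the predicate of $\alpha_i$. Since the body is true, every $\alpha_i$ is in $M(\Gamma_*)$. Hence $\alpha\in M(\Gamma_*)$ and the head is true, a contradiction. □

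**Lemma 6** *A stage with $b\ge e$ and $b\ge\log_2 n$ receives fewer than $R$ positive counterexamples of size at most $b$.*

**Proof:** Suppose that it receives $R$ of them. Then all members of $S$ have size at most $b$ throughout the stage. By Lemma 1, each call of **suspect** satisfies

$$|E_r|\le D(b)\,L\,(2+L+L^2)\le E .$$

Consequently $|C_r|\le1+RE/\tau=K$ at all times in the stage.

Let $Q$ consist of $q_0$ and the members of $\Pi$ that occur in bodies of added clauses. Then $|Q|\le1+ke\le L$.

We say that $t\in C_r$ is *settled* if some context in $U$ characterizes its predicate. A pair $(t,t')$ of elements of $C_r$ is *settled* if there is an atom in $M(\Gamma_*)$, with tuple in $S^+$ and mark $t$, whose fragment uses only kept clauses and has an open leaf with mark $t'$. While $C_r$ is unchanged, whatever is settled remains so.

We claim that each positive counterexample $z$ causes one of the following events.

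- (a) An added clause becomes seen.
- (b) The weight of some $r\in Q$ is doubled.
- (c) For some $r\in Q$, the set $E_r$ contains a fault outside $C_r$.
- (d) For some $r\in Q$, adding $z$ to $P$ settles a new element or pair of $C_r$.

Event (a) occurs at most $b$ times. A weight is doubled only when it is below $1$, so (b) occurs at most $Lb$ times. A fault enters $C_r$ after $\tau$ appearances in $E_r$, so (c) occurs at most $Lb\tau$ times. Each $C_r$ takes at most $K$ values, so (d) occurs at most $LK(K+K^2)\le2L\tau$ times. The sum is less than $4Lb\tau=R$. Thus the claim proves the lemma.

To prove the claim, suppose that $z$ causes none of the events. Below, $H$, $U$ and $C_r$ have the values they had when $z$ was returned. Let $\mathcal T$ be the proof tree of $q_0(z)$ on $\Gamma_*$. Call a node *new* if it is expanded by an added clause. Call it an *entry* if it is the root or a child of a new node.

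The root is not covered, because $z\notin T(H)$. Choose an uncovered entry $\beta$ with no uncovered entry strictly below it. Since (a) fails, all added clauses in $\mathcal T$ are seen. By Lemma 4, every new node at or below $\beta$ is covered. In particular $\beta$ is not new, so it is expanded by a kept clause and its predicate $r$ belongs to $Q$.

Let $\mathcal T'$ be the subtree at $\beta$, with its topmost new nodes turned into open leaves. It uses only kept clauses. Since $\Gamma_0$ is deterministic, $\mathcal T'$ is an initial portion of the run of $\beta$ on $\Gamma_0$. Hence **suspect**$(r,z)$ examines every node of $\mathcal T'$, with $cd$ equal to the context of that node in $\mathcal T$.

The predicate of an open leaf of $\mathcal T'$ is a fault and is put into $E_r$. Since (c) fails, it is in $C_r$. So these leaves are marked. They are covered, and the exit rule makes them $r$-covered. On the other hand, $\beta$ is marked but not $r$-covered, since otherwise (b) would occur.

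Choose a lowest marked node $\alpha$ of $\mathcal T'$ that is not $r$-covered. It is not an open leaf, so its mark $t$ is not a deleted clause. Its fragment is defined and lies inside $\mathcal T'$. The open leaves $\alpha_1,\ldots,\alpha_l$ of this fragment are $r$-covered. Let their marks be $t_1,\ldots,t_l$.

After $z$ is added to $P$, the node $\alpha$ shows that $t$ and all pairs $(t,t_i)$ are settled. Since (d) fails, they were settled before. Take $c\in U$ that characterizes the predicate of $t$. The atom that settles $(t,t_i)$ provides a witness for $(c,t,t_i)$. By Proposition 3, this witness yields a context $c_i$ that characterizes the predicate of $\alpha_i$. Therefore $B_{r,c_i}(\alpha_i)\in M(H)$ for all $i$, whereas $B_{r,c}(\alpha)\notin M(H)$. The rule $(r,c,t)$ must have been refuted.

Let $\hat c$ be the context of $\alpha$ in $\mathcal T$. It characterizes the same predicate as $c$, so $\hat c[s]\in T$ exactly when $c[s]\in T$. Once $z$ has been added to $P$, replacing $c$ by $\hat c$ preserves witnesses and truth values, and turns a refutation of $(r,c,t)$ into one of $(r,\hat c,t)$. Thus **suspect**$(r,z)$ chooses a refutation of the latter rule when it examines $\alpha$. By Lemma 5, it puts a deleted clause outside $C_r$ into $E_r$. This is event (c), a contradiction. □

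**Lemma 7** *While $P$, the weights and the sets $C_r$ are unchanged, the number of negative counterexamples is at most*

$$N_0+|U|\sum_{r\in\Pi}\omega(r)\,|C_r| ,$$

*where $N_0$ is the number of candidate clause rules and inclusion rules.*

**Proof:** During such a period the candidate rules are fixed, and a refuted rule stays refuted. At most $N_0$ counterexamples refute a new clause rule or inclusion rule. Consider any other negative counterexample $z$.

List the atoms of $M(H)$ whose tuples are parts of $z$, so that each is derived from earlier ones. The list contains the false atom $A_\iota(z)$. Let $A_c(s)$ be its first false $A$-atom. Since no clause rule or inclusion rule of $H$ becomes refuted, this atom is derived by voting.

Let $r$ be one of its voters. The false atom $B_{r,c}(r(s))$ occurs earlier in the list. Hence the first false $B_r$-atom precedes every false $A$-atom, and is derived from true atoms. The exit rule preserves truth, and inclusion rules have been excluded. So this atom is derived by a fragment rule for $r$, which is refuted when the parts of $z$ enter $S$.

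The voters have total weight at least $1$. Thus the sum over $r$ of $\omega(r)$ times the number of unrefuted fragment rules for $r$ decreases by at least $1$. Initially this sum is at most $|U|\sum_r\omega(r)|C_r|$. □

**Theorem 8** *For any DC-TEFS's $\Gamma_0$ and $\Gamma_*$ and any choice of counterexamples, Algorithm 1 halts and outputs a voting program $H$ with $T(H)=T(\Gamma_*)$.*

**Proof:** If the proof tree of $q_0(z)$ uses only seen clauses, then $z\in T(H)$ by Lemma 4. Hence there are at most $|\Gamma_*|$ positive counterexamples. During a sequence of consecutive negative counterexamples, $P$ and the weights are fixed. The sets $C_r$ change at most once in such a sequence, namely when they are first reset to $\{r\}$. By Lemma 7 the sequence is finite. So the teacher eventually accepts a conjecture. □

### 3.4 Query and time complexity of the algorithm

Constant factors below may depend on $k$.

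**Lemma 9** *The program $H$ can be constructed in time polynomial in $\|\Gamma_0\|$ and the size of the stored data. For any tuple $z$, the atoms of $M(H)$ whose tuples are parts of $z$ can be computed in time polynomial in $|z|$ and the size of $H$.*

**Proof:** By Lemma 1, decompositions, clause instances, runs and fragments can be computed in polynomial time. So can the sets $\Lambda_r(c,t,t')$.

A fragment rule may have exponentially many implications with a given head. However, the contexts $c_i$ are chosen independently for the open leaves. Thus we can test leaf by leaf whether some implication has a true body, or a body that has already been derived. In particular, we can find refutations in polynomial time.

Every body tuple is a part of its head tuple. Hence the required atoms are obtained by applying the rules to the polynomially many atoms over parts of $z$ until nothing new is derived. □

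**Theorem 10** *Fix $\Sigma$, $W$ and $k$. Let $\Gamma_0$ and $\Gamma_*$ be DC-TEFS's, and put*

$$\mu=\max\{2,\ e,\ m,\ \lceil\log_2 n\rceil\}.$$

*At any point, Algorithm 1 has asked $\mu^{O(k)}$ queries and has used time polynomial in $\|\Gamma_0\|$, $e$ and $m$. Each membership query has size at most $3m$.*

**Proof:** By Lemma 6, a stage is followed by another only if its budget is less than $\mu$. Thus every budget is at most $2\mu$, and there are $O(\log\mu)$ stages. In each of them, $K$ and $R$ are $\mu^{O(k)}$. Hence $|P|=\mu^{O(k)}$. By Lemma 1, the same bound holds for $|S^+|$, $|U|$, $|V|$ and $N_0$.

The total weight is initially $1$. Consider a call of **promote**. For each pair $(c,s)$ with $A_c(s)\notin M(H)$, the predicates voting for that atom have total weight below $1$. The call therefore increases the total weight by at most $|U|D(\mu)$. So the total weight remains $\mu^{O(k)}$.

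Every conjecture is made with $|C_r|\le K$ for all $r$, by the first calculation in the proof of Lemma 6. Lemma 7 now bounds each sequence of consecutive negative counterexamples by $\mu^{O(k)}$. This bounds the number of equivalence queries, and therefore also $|S|$.

There are at most $|V||S|=\mu^{O(k)}$ membership queries. Each has the form $c[s]$ or $c[d[s]]$, where each constituent has at most $m$ constant symbols. The time bound follows from Lemmas 1 and 9. □

Taking $\Gamma_0=\emptyset$ shows that all translations defined by DC-TEFS's are learnable in polynomial time. In this case only clause rules and inclusion rules matter, and the algorithm reduces to the method of [9, 17].

## 4 Limits of revision

If a variable may be passed to two body atoms, deterministic programs can express intersections of finite automata. These are already hard to learn under the cryptographic assumptions of [3]. We now examine the other two features of Theorem 10, the form of the conjectures and the notion of determinism.

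In this section $\Sigma=\{0,1\}$ and $W=\Sigma^*$. Let $\pi(N)=\Theta(N/\log N)$ be the number of primes up to $N$. Both proofs use fingerprints modulo primes [10], in the following form.

**Proposition 11** *If $a_1,\ldots,a_h\in\{-1,0,1\}$ are not all zero, then $\sum_i a_i2^i$ is divisible by at most $h$ primes.*

**Proof:** The lowest nonzero term shows that the sum is nonzero, and its absolute value is below $2^{h+1}$. □

### 4.1 Copyless conjectures

The adversary in the next proof follows Angluin's method of approximate fingerprints [2].

**Theorem 12** *Consider a deterministic revision algorithm for DC-TEFS's, with any running time. Suppose that its conjectures and output are copyless TEFS's, possibly nondeterministic, of size polynomial in $\|\Gamma_0\|$, $e$ and $m$. For infinitely many $n$, it can be forced to ask $n^{1/2-o(1)}$ queries with $e=1$ and $m=O(\log^2n)$.*

**Proof:** Let $j=2k+2$, $\ell=\lceil\log^2N\rceil$ and $Y=\{(u^j,1)\mid u\in\{0,1\}^\ell\}$. We first show that a copyless TEFS $\Gamma$ that agrees with $Y$ on $\{0,1\}^{j\ell}\times\{0,1\}$ has size at least $2^{\ell/(2k)}/\ell^{O(k)}$.

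For each $u$, fix a proof tree of $q_0(u^j,1)$. The arguments of a node occupy at most $k$ intervals of the input. Call the number of positions of $u^j$ that they occupy the *width* of the node.

A variable that is absent from the body of its clause occupies no position of $u^j$. Otherwise we could flip one symbol of its value. By Lemma 2(1), this would give a provable pair whose first component differs from $u^j$ in at least one and at most $k$ positions. Such a pair is not in $Y$.

Take a lowest node of width at least $(k+1)\ell$. One of two cases holds.

1. The constants in the head of its clause occupy at least $\ell$ positions of $u^j$. They form at most $2k$ blocks. So one block of $\Gamma$, together with its position in the input, determines at least $\ell/(2k)$ bits of $u$.

2. Some child has width at least $\ell$ and less than $(k+1)\ell$. Its intervals meet at least $\ell/k$ residue classes of positions modulo $\ell$. Each class has at most $2k+1<j$ positions inside these intervals, and hence also a position outside. Suppose that the tree for $u'$ has a node with the same predicate and the same intervals. Exchanging the subtrees gives a provable pair, which must be in $Y$. So $u$ and $u'$ agree on these classes.

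In either case, one of $\|\Gamma\|\ell^{O(k)}$ possible descriptions determines at least $\ell/(2k)$ bits of $u$. The size bound follows, and it is superpolynomial in $N$.

For $w\in\{0,1\}^{j\ell}$, write

$$\sum_{i>\ell}2^i(w_i-w_{i-\ell})=\sum_i\beta_iw_i .$$

Let $\Gamma_0$ have unary predicates $[p,i,\varphi]$, for primes $p\le N$, $0\le i\le j\ell$ and $\varphi\in\mathbb Z_p$, with clauses

$$[p,i-1,\varphi](ax)\leftarrow[p,i,\varphi+\beta_ia](x)\quad(a=0,1),\qquad [p,j\ell,0](\varepsilon)\leftarrow .$$

The target for $p$ adds the single clause $q_0(x,1)\leftarrow[p,0,0](x)$. Every target translation contains $Y$. By Proposition 11, a pair outside $Y$ belongs to at most $j\ell$ of them.

The teacher answers according to $Y$. For large $N$, the size bound provides a counterexample of size $j\ell+1$ to every permitted conjecture. Each answer excludes at most $j\ell$ primes. Treating the output as one more conjecture, we see that at least $\pi(N)/(j\ell)-1$ queries are needed. Since $n=O(\ell N^2)$, the theorem follows. □

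### 4.2 Simple deterministic translations

A *simple deterministic TEFS* consists of clauses

$$q(ax_1\cdots x_h,\ ay_1\cdots y_h)\leftarrow q_1(x_1,y_1),\ldots,q_h(x_h,y_h)\qquad(0\le h\le2),$$

with at most one clause for each $q$ and $a$. We abbreviate the clause as $q\to a\,q_1\cdots q_h$. Such a system defines the identity translation on a simple deterministic language, and these languages are learnable in polynomial time [9]. The system is copyless for $k=4$, and each ground atom matches at most one clause. The only difference from a DC-TEFS is that an atom may match this clause in several ways.

By *pseudorandom functions in $\mathrm{NC}^1$* we mean functions $f_\kappa:\{0,1\}^\lambda\to\{0,1\}$, with a distribution on keys $\kappa$ of polynomial length, that satisfy two conditions. The map $(\kappa,u)\mapsto f_\kappa(u)$ has bounded fan-in circuits of depth $O(\log\lambda)$. Oracle circuits of polynomial size have negligible advantage in distinguishing $f_\kappa$ from a random function. Such functions exist under the nonuniform decisional Diffie–Hellman assumption [13].

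As in [3], the proof below makes membership queries useless. The key is hidden in the way a fixed string is parsed.

**Theorem 13** *Assume that pseudorandom functions exist in $\mathrm{NC}^1$, and let $0<\delta<1/2$. No polynomial time algorithm revises simple deterministic TEFS's with $(e+m)^{O(1)}n^{1/2-\delta}$ queries. This holds for arbitrary conjectures that can be evaluated in polynomial time, and for randomized algorithms whose output is correct with probability at least $1/2$.*

**Proof:** By Barrington's theorem [4], $f_\kappa(u)$ is computed by a branching program with five states and $\ell=\lambda^{O(1)}$ instructions. Instruction $i$ reads a fixed bit of $\kappa$ or of $u$, and on reading $y$ changes the state $a$ to $g_i(a,y)$. We may assume that every bit is read.

Consider an arbitrary sequence $y\in\{0,1\}^\ell$ of values supplied to the instructions. If instruction $i$ reads $\kappa_j$, put $v_i=\kappa_j$. If it reads a bit of $u$, put $v_i=y_{i'}$, where $i'$ is the first instruction that reads this bit. Write

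$$\Phi_\kappa(y)=\sum_i2^i(y_i-v_i)=\gamma_\kappa+\sum_i\beta_iy_i .$$

The $\beta_i$ do not depend on $\kappa$. We have $\Phi_\kappa(y)=0$ exactly when $y$ is the sequence read on $(\kappa,u)$ for some $u$.

The system $\Gamma_0$ has predicates $[p,i,\varphi,a]$, for primes $p\le N$, $0\le i\le\ell$, $\varphi\in\mathbb Z_p$ and states $a$. For $\sigma=[p,i-1,\varphi,a]$ and a bit $y$, let $\sigma_y=[p,i,\varphi+\beta_iy,g_i(a,y)]$. If instruction $i$ reads a bit of $u$, the clauses for $\sigma$ are

$$\sigma\to0\,\sigma_0,\qquad\sigma\to1\,\sigma_1 .$$

If it reads $\kappa_j$, we use an additional predicate $\sigma'$ and the clauses

$$\sigma\to0\,G_j\,\sigma',\qquad\sigma'\to0\,I\,\sigma_0,\qquad\sigma'\to1\,\sigma_1 .$$

Finally, $\Gamma_0$ contains $Z\to0$, $I\to1$, and $[p,\ell,0,a]\to1$ for each accepting state $a$.

The target $\Gamma_{p,\kappa}$ adds $q_0\to1\,[p,0,\gamma_\kappa\bmod p,a_0]$, where $a_0$ is the initial state. For each $j$, it also adds $G_j\to0$ if $\kappa_j=0$, and $G_j\to0\,Z$ if $\kappa_j=1$. Thus $e\le\ell+1$ and $n=O(\ell N^2)$.

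A derivation that follows the sequence $y$ produces a word consisting of $1$, one block for each instruction, and a final $1$. The block is $y_i$ for an instruction reading $u$, and $0^{3+\kappa_j-y_i}1$ for an instruction reading $\kappa_j$. For fixed $\kappa$, the word determines $y$. The derivation succeeds exactly when $p$ divides $\Phi_\kappa(y)$ and the branching program accepts along $y$.

If $y$ is the sequence read on $(\kappa,u)$, every key block is $0001$. The word then depends only on $u$, and we denote it by $w_u$. Its length is at most $4\ell+2$. Identifying $w$ with $(w,w)$, we obtain two facts for each fixed $\kappa$.

- For every $p$, we have $w_u\in T(\Gamma_{p,\kappa})$ exactly when $f_\kappa(u)=1$.
- Any other pair is in $T(\Gamma_{p,\kappa})$ for at most $\ell$ primes $p$, by Proposition 11.

Suppose that the algorithm exists, and let $J$ be its query bound on these instances when $m\le8\ell+4$. Then $J\le\lambda^{O(1)}N^{1-2\delta}$. Choose $N$ to be a sufficiently large fixed power of $\lambda$, so that $J\ell\le\pi(N)/4$ for large $\lambda$.

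We construct a distinguisher with an oracle $f$. It runs the algorithm on $\Gamma_0$. It answers a membership query on $w_u$ by $f(u)$, and every other membership query by *no*. It tests each conjecture, and the final output, on $w_u$ for $\lambda$ strings $u$ at which $f$ has not yet been queried. If all values agree with $f$, it accepts. Otherwise it returns a disagreement as the counterexample. It rejects if the final output fails the test, or if the algorithm exceeds its time or query bound.

For a random $f$, each test is passed with probability $2^{-\lambda}$. So the distinguisher accepts with probability at most $(J+1)2^{-\lambda}$.

Now let $f=f_\kappa$, and choose a prime $p\le N$ uniformly. Compare the simulation with a correct teacher for $\Gamma_{p,\kappa}$ that chooses counterexamples by the same test whenever the test finds one. The simulation does not depend on $p$. Hence it gives an incorrect answer with probability at most $J\ell/\pi(N)\le1/4$. Otherwise the two interactions coincide until the distinguisher stops. A correct output passes the test, so the distinguisher accepts with probability at least $1/2-1/4$. This contradicts pseudorandomness. □

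## 5 Conclusion

For fixed $k$, the translation of a deterministic copyless program can be identified from an almost correct version in polynomial time. The number of queries is polynomial in the number of changed clauses, the size of the counterexamples and the logarithm of the number of predicates. No query concerns an auxiliary predicate. This covers both directions proposed in [16], changes of length and non-regular languages, as well as branching programs over trees. Assuming pseudorandom functions in $\mathrm{NC}^1$, the result fails once a clause may divide its input in more than one way.

The degree of our polynomial is large, and we have not tried to reduce it. The algorithm also returns a voting program, and does not list the faulty clauses. Theorem 12 shows that the conjectures cannot all be small copyless programs. It remains open whether an algorithm that uses voting conjectures can finish with a DC-TEFS within the same bounds.
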